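# Mean-Square Stability of Coordinate-Descent Adaptation over Hamiltonian Networks with Correlated Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the coordinate-descent incremental least-mean-square (CD-ILMS) algorithm, an estimate travels around a cycle of nodes, and each node updates a random subset of its entries. The existing analysis takes these subsets to be independent and neglects second-order terms in the step-size. In this paper, we remove both restrictions. We consider independent regressors with finite fourth moments, and stationary subsets that may be correlated over time, nodes and entries under a mixing condition. We derive an explicit sufficient condition for mean-square stability, with bounds on the convergence rate and the steady-state excess mean-square error (EMSE). For small step-sizes, up to a fixed multiple of the critical scale and away from the stability boundary, we show that stability is equivalent to an eigenvalue condition on a single corrected drift matrix. When the entries follow independent two-state Markov chains with common parameters, a common step-size is stable up to $(2-o(1))/(\pi|\tau|\omega\sqrt\kappa)$ as the condition number $\kappa$ grows with the other parameters fixed. Here $\pi$ is the missing probability, $\tau$ is the summed autocorrelation of the losses, $\omega$ is the spread of the regressor variances, and $\pi\tau\omega\ne0$. An explicit family of networks shows that neither the exponent of $\kappa$ nor the constant 2 can be improved.

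**Keywords:** adaptive networks; coordinate-descent; incremental algorithm; correlated losses; mean-square stability

## 1. Introduction

In an adaptive network, a group of nodes estimates a common parameter from streaming data through local cooperation [1]. The incremental LMS (ILMS) algorithm [2] does so by passing one estimate along a Hamiltonian cycle. When computation is limited or data are lost, a node may be able to use only some entries of its gradient vector.

Partial updates have a long history. In [3,4], periodic, sequential and stochastic schemes are studied for a single filter. In [5], diffusion networks with independently missing gradient entries are analyzed for sufficiently small step-sizes. In [6], Khalili et al. carry this model over to the incremental mode and obtain the CD-ILMS algorithm. Their Propositions 1 and 2 give

$$0<\mu_k<\frac{2}{(1-\pi_k)\lambda_{\max}(R_k)}\tag{1}$$

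as the condition for mean and mean-square stability, where $\mu_k$, $\pi_k$ and $R_k$ are the step-size, missing probability and regressor covariance of node $k$. They also conclude that the steady-state error equals that of ILMS. Their mean-square stability argument neglects terms of order $\mu_k^2$, and the losses are assumed independent. In practice, losses often come in bursts [7].

Correlated losses have been treated in neighboring settings. In [8], Markovian coordinate selection for a single objective is shown to admit the usual step-size. In [9], distributed gradient descent with Markovian sparsification is analyzed for step-sizes inversely proportional to a squared dissimilarity constant of the local gradients. For the networks of Section 5, this squared constant is of the order of the condition number $\kappa$. The bound of [10] for linear stochastic approximation with bounded Markovian data likewise requires a step-size of order at most $1/\kappa$, and unbounded data are treated in [11]. The theory of Markov jump systems [12] provides an exact spectral-radius test, but its dimension is exponential in the numbers of nodes and entries. To our knowledge, none of these works identifies the actual step-size limit, which turns out to be of order $1/\sqrt\kappa$ in the worst case.

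Our contributions, under Assumptions 1 and 2 below, are the following:

1. We give an explicit sufficient condition for mean-square stability and a convergence rate, with no term neglected (Proposition 1). It covers independent and correlated losses.
2. Under the same condition, we bound a weighted sum of the steady-state EMSEs from both sides (Proposition 2).
3. We give a necessary and sufficient stability criterion for small step-sizes, up to a fixed multiple of the critical scale and subject to an eigenvalue margin (Proposition 3).
4. For Markov losses, we obtain the $1/\sqrt\kappa$ law with the best possible constant (Corollary 1 and Proposition 5). The dependence on $\kappa$ disappears for Gaussian regressors with a common covariance (Proposition 4).

We combine the energy conservation argument of [2,6] with the perturbed Lyapunov function method [13,14]. The corrected drift matrix is an instance of the second-order cumulant correction for random linear systems [15]. The new step is to bound every remainder by the energy dissipated in one cycle, rather than by the squared error. This is what reduces $\kappa$ to $\sqrt\kappa$.

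Section 2 recalls the algorithm, and Section 3 contains the analysis. Section 4 examines three special cases, Section 5 gives the extremal example, and Section 6 concludes.

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_M^2=x^{\mathsf T}Mx$. For a random vector, $|x|^2=\mathbb E\|x\|^2$ and $|x|_M^2=\mathbb E\|x\|_M^2$. The diagonal part of $M$ is $\operatorname{diag}M$, and $\preceq$ is the positive semidefinite order.

## 2. Algorithm Description

Node $k\in\{1,\dots,K\}$ observes $d_k(t)=u_{k,t}w^o+v_k(t)$, where $u_{k,t}$ is a $1\times L$ regressor and $w^o$ is unknown. The CD-ILMS update of [6] is

$$\psi_k^{(t)}=\psi_{k-1}^{(t)}+\mu_k\Pi_{k,t}u_{k,t}^{\mathsf T}\big(d_k(t)-u_{k,t}\psi_{k-1}^{(t)}\big),\qquad \psi_0^{(t+1)}=\psi_K^{(t)},$$

with $\mu_k>0$ and a deterministic initial value. The *mask* $\Pi_{k,t}$ is a random diagonal matrix with entries in $\{0,1\}$. Each entry is zero with probability $\pi_k<1$.

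We number the updates by $j=(t-1)K+k$ for $t\ge1$. A node quantity with subscript $j$ refers to the node active at step $j$. Let

$$x_j=w^o-\psi_k^{(t)},\quad z_j=\sqrt{\mu_k}\,u_{k,t}^{\mathsf T},\quad p_k=1-\pi_k,\quad \Delta_j=\Pi_j-p_jI.$$

Then

$$x_j=(I-\Pi_jz_jz_j^{\mathsf T})x_{j-1}-\sqrt{\mu_j}\,\Pi_jz_jv_j.\tag{2}$$

## 3. Performance Analysis

### 3.1. Data Model and Assumptions

Let $\mathcal F_j$ be generated by the regressors and masks of steps $1,\dots,j$, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$.

**Assumption 1.** *The regressors, masks and noises form three independent families. The noises are zero-mean and uncorrelated, with variances $\sigma_{v,k}^2$. The regressors are independent over time and space, and identically distributed at each node. The matrices $R_k=\mathbb E[u_{k,t}^{\mathsf T}u_{k,t}]$ satisfy $\sum_kR_k\succ0$ and, for some constants $\nu_k>0$,*

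$$\mathbb E\big[\|u_{k,t}\|^2u_{k,t}^{\mathsf T}u_{k,t}\big]\preceq\nu_kR_k.$$

Such a $\nu_k$ exists whenever the fourth moments are finite, and Jensen's inequality gives $\|R_k\|\le\nu_k$. For zero-mean Gaussian regressors, one can take $\nu_k=\operatorname{tr}R_k+2\|R_k\|$. The individual $R_k$ may be singular.

**Assumption 2.** *The law of the mask sequence is invariant under a shift by $K$ steps. There are numbers $\varphi_1\ge\varphi_2\ge\dots\ge0$ with $\Phi=\sum_m m\varphi_m<\infty$ such that, for all $0\le j<i\le i'$ and all deterministic matrices $X$, almost surely*

$$\big\|\mathbb E_j[\Pi_{i'}X\Pi_i]-\mathbb E[\Pi_{i'}X\Pi_i]\big\|\le\varphi_{\lceil(i-j)/K\rceil}\|X\|.\tag{3}$$

Taking $X=I$ and $i'=i$ gives $\|\mathbb E_j\Delta_i\|\le\varphi_{\lceil(i-j)/K\rceil}$. The independent masks of [6] have $\Phi=0$.

We speak of *Markov masks* when the $KL$ mask entries are independent stationary two-state Markov chains, those of node $k$ having lag-one correlation $\rho_k\in(-1,1)$. They satisfy (3) with $\varphi_m=3\bar\rho^{\,m}$, where $\bar\rho=\max_k|\rho_k|$. Indeed, $\mathbb E_j[\Pi_{i'}X\Pi_i]$ equals $(\mathbb E_j\Pi_{i'})X(\mathbb E_j\Pi_i)$ plus $\operatorname{diag}X$ times the diagonal matrix of conditional covariances. Each of the two conditional means, and this covariance matrix, is within $\bar\rho^{\,m}$ of its stationary value, where $m=\lceil(i-j)/K\rceil$.

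A *free trajectory from step $i$* is a solution of (2) without noise, started from a square-integrable, $\mathcal F_i$-measurable vector $x_i$. The algorithm is *mean-square stable* if there are $C$ and $\alpha<1$ such that $|x_j|^2\le C\alpha^{j-i}|x_i|^2$ for all free trajectories and all $j\ge i$.

Let $y^{(0)}$ be the free trajectory from $x_0$. For $i\ge1$, let $y^{(i)}$ be the free trajectory started from $\sqrt{\mu_i}\Pi_iz_i$ at step $i$. The solution of (2) is

$$x_j=y_j^{(0)}-\sum_{i=1}^jv_iy_j^{(i)},\tag{4}$$

and the second moments of these terms add. Mean-square stability therefore implies asymptotic unbiasedness and a bounded mean-square deviation (MSD).

We set $B_k=\mu_kR_k$ and

$$a=\max_k\mu_k\nu_k,\quad \eta=\frac{Ka}{\min_kp_k},\quad \bar B=\sum_kp_kB_k,\quad \gamma=\lambda_{\min}(\bar B),\quad \chi=\sqrt{\eta/\gamma}.$$

Note that $\|B_k\|\le a$ and $\gamma\le Ka\le\eta$, so that $\chi\ge1$. The memory of the masks enters through

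$$D_k=\frac1{p_k}\sum_{i>k}\mathbb E[\Delta_iB_i\Pi_k],\qquad A=\sum_{k=1}^Kp_k(I-D_k)B_k,\tag{5}$$

where the first sum runs over all later steps. By (3), $\|D_k\|\le\Phi\eta$. Finally, let

$$\omega_k=2\min_{c\in\mathbb R}\|D_k-cI\|,\quad \theta=\Big(\frac1\gamma\sum_kp_k\omega_k^2\|B_k\|\Big)^{1/2},\quad \varepsilon=\Phi\eta(1+\eta)(4+27\eta\chi).\tag{6}$$

### 3.2. Weighted Variance Relation

Consider a free trajectory and a window $W=\{i+1,\dots,i+K\}$ of its steps. Define

$$e_j=|x_{j-1}|_{B_j}^2,\qquad \mathcal E=\sum_{j\in W}p_je_j.$$

We say that a matrix $H_j$, determined by the masks up to step $j$, has *size $b$* if $H_j=\sum_kN_kB_k^{1/2}$ with $\|N_k\|\le b\sqrt a$ almost surely. In that case,

$$\|H_j\|\le bKa\le b\eta,\qquad \|H_jx\|\le b\sqrt\eta\,\|x\|_{\bar B}.\tag{7}$$

**Lemma 1.** *For $i\le n,n'\le i+K$,*

$$\sum_{j\in W}|B_jx_{j-1}|\le\sqrt{\eta\mathcal E},\qquad |x_n-x_{n'}|\le\sqrt{\eta\mathcal E},\tag{8}$$

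$$(1-\eta)\sqrt{\mathcal E}\le|x_n|_{\bar B}\le(1+\eta)\sqrt{\mathcal E},\qquad |x_n|\le(1+\eta)\sqrt{\mathcal E/\gamma}.\tag{9}$$

*Suppose that each $H_j$ has size $b$. Put $\ell_j(H)=\mathbb E[x_{j-1}^{\mathsf T}H_j\Pi_jB_jx_{j-1}]$, and define $r_j(H)$ by*

$$\mathbb E[x_j^{\mathsf T}H_jx_j-x_{j-1}^{\mathsf T}H_jx_{j-1}]=r_j(H)-\ell_j(H).$$

*Then*

$$\sum_{j\in W}|r_j(H)|\le2b\eta(1+\eta)\mathcal E,\qquad \sum_{j\in W}|\ell_j(H)|\le b\eta(1+\eta)\chi\mathcal E.\tag{10}$$

**Proof.** The vector $z_j$ is independent of $x_{j-1}$ and the masks. Hence $|x_j-x_{j-1}|^2\le ae_j$, and also $|B_jx_{j-1}|^2\le ae_j$. The Cauchy–Schwarz inequality gives $\sum_W\sqrt{ae_j}\le\sqrt{\eta\mathcal E}$, which proves (8).

By the triangle inequality, $|x_n|_{\bar B}$ and $\sqrt{\mathcal E}$ differ by at most

$$\Big(\sum_{j\in W}p_j|x_n-x_{j-1}|_{B_j}^2\Big)^{1/2}\le\sqrt{Ka}\sqrt{\eta\mathcal E}\le\eta\sqrt{\mathcal E}.$$

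This proves (9). Expanding the update gives

$$r_j(H)=-\mathbb E[x_{j-1}^{\mathsf T}B_j\Pi_jH_jx_{j-1}]+\mathbb E[(z_j^{\mathsf T}x_{j-1})^2z_j^{\mathsf T}\Pi_jH_j\Pi_jz_j].$$

By (7)–(9), the first terms contribute at most $b\eta(1+\eta)\mathcal E$ in total. The second terms contribute at most $bKa\sum_Wae_j\le b\eta^2\mathcal E$. Finally, $\sum_W|\ell_j(H)|$ is at most the product of $(1+\eta)\sqrt{\mathcal E/\gamma}$, $b\eta$ and $\sqrt{\eta\mathcal E}$. □

Define the linear map $S_j(Y)=\mathbb E[z_jz_j^{\mathsf T}Yz_jz_j^{\mathsf T}]$, where the expectation is over $z_j$ only. For symmetric $Y$, Assumption 1 gives $\pm S_j(Y)\preceq a\|Y\|B_j$. Consequently,

$$S_j(Y)=B_j^{1/2}Y'B_j^{1/2}\quad\text{for some }Y'\text{ with }\|Y'\|\le a\|Y\|.\tag{11}$$

**Lemma 2 (Variance Relation).** *Let $\Sigma$ be symmetric, possibly indefinite, with $\|\Sigma\|\le1$. Put $\bar S_j=S_j(\mathbb E[\Pi_j\Sigma\Pi_j])$. There are random matrices $P_j$, with $P_0=0$ and $\|P_j\|\le\varepsilon/2$, such that $V_j=\mathbb E[x_j^{\mathsf T}(\Sigma+P_j)x_j]$ satisfies*

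$$\Big|V_{i+K}-V_i+\sum_{j\in W}\mathbb E\big[x_{j-1}^{\mathsf T}\big(2p_j\Sigma(I-D_j)B_j-\bar S_j\big)x_{j-1}\big]\Big|\le\varepsilon\mathcal E\tag{12}$$

*for every free trajectory and every window.*

**Proof.** We correct the weighted energy twice. First, let

$$M_j=\Sigma\Delta_jB_j,\qquad H_j=\sum_{n>j}\mathbb E_jM_n.$$

By (3), $H_j$ has size $\Phi$. By (5) and shift invariance, $\mathbb E[H_j\Pi_j]=p_j\Sigma D_j$. Second, let

$$M_j'=2(H_j\Pi_j-p_j\Sigma D_j)B_j+S_j(\Pi_j\Sigma\Pi_j)-\bar S_j,\qquad H_j'=\sum_{n>j}\mathbb E_jM_n'.$$

To bound $H'_j$, observe that for $n>j$,

$$\mathbb E_j[H_n\Pi_n]-p_n\Sigma D_n=\Sigma\sum_{n'>n}(\mathbb E_j-\mathbb E)[\Delta_{n'}B_{n'}\Pi_n].$$

Let $m=\lceil(n-j)/K\rceil$ and $m'=\lceil(n'-n)/K\rceil$. Each summand has norm at most $2a\varphi_m$, by applying (3) to $\Pi_{n'}B_{n'}\Pi_n$ and to $\Pi_n$. It also has norm at most $2a\varphi_{m'}$, by conditioning first on $\mathcal F_n$. Summing over $n'$, and over the steps $n$ of any one node, gives at most

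$$2Ka\sum_{m,m'\ge1}\varphi_{\max(m,m')}\le4Ka\Phi.$$

By (3) and (11), the $S$-terms add at most $a\Phi$ to the size. Since $8Ka\Phi+a\Phi\le9\eta\Phi$, the matrix $H_j'$ has size $9\eta\Phi$.

Set $P_j=-2H_j+H_j'$. Then $\|P_j\|\le\Phi\eta(2+9\eta)\le\varepsilon/2$. Also $P_0=0$, because $M_n$ and $M_n'$ have zero mean.

Write $x=x_{j-1}$. One update gives

$$\mathbb E[x_j^{\mathsf T}\Sigma x_j-x^{\mathsf T}\Sigma x]=\mathbb E\big[x^{\mathsf T}\big(-2p_j\Sigma B_j-2M_j+S_j(\Pi_j\Sigma\Pi_j)\big)x\big].$$

Since $H_{j-1}=\mathbb E_{j-1}[M_j+H_j]$, we also have

$$\mathbb E[x_j^{\mathsf T}H_jx_j-x^{\mathsf T}H_{j-1}x]=r_j(H)-\ell_j(H)-\mathbb E[x^{\mathsf T}M_jx],$$

and the same identity holds for $H'$ and $M'$. When the three identities are combined, the terms containing $M_j$, $\ell_j(H)$ and $S_j(\Pi_j\Sigma\Pi_j)$ cancel. What remains is

$$V_j-V_{j-1}=-\mathbb E\big[x^{\mathsf T}\big(2p_j\Sigma(I-D_j)B_j-\bar S_j\big)x\big]-2r_j(H)+r_j(H')-\ell_j(H').$$

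By (10), the last three terms contribute at most $\Phi\eta(1+\eta)\big(4+9\eta(2+\chi)\big)\mathcal E\le\varepsilon\mathcal E$ over the window. □

### 3.3. Mean-Square Stability and Convergence Rate

**Proposition 1 (Mean-Square Stability).** *Let Assumptions 1 and 2 hold, and suppose that*

$$\delta:=2-a-\theta-2\varepsilon>0.\tag{13}$$

*Then CD-ILMS is mean-square stable, and every free trajectory satisfies*

$$|x_{i+tK}|^2\le3\Big(1-\frac{\delta\gamma}{(1+\varepsilon)(1+\eta)^2}\Big)^t|x_i|^2.\tag{14}$$

**Proof.** Take $\Sigma=I$ in Lemma 2. Since $\Pi_j^2=\Pi_j$, we have $0\preceq\bar S_j\preceq ap_jB_j$.

Let $c_j$ attain the minimum that defines $\omega_j$. Both $|c_j|$ and $\omega_j$ are at most $2\|D_j\|\le2\Phi\eta$, so $\theta\le2\Phi\eta\chi$. Splitting $D_j=c_jI+(D_j-c_jI)$, and using (9) and the Cauchy–Schwarz inequality, we get

$$\begin{aligned}2\sum_{j\in W}p_j\big|\mathbb E[x_{j-1}^{\mathsf T}D_jB_jx_{j-1}]\big|&\le4\Phi\eta\,\mathcal E+\sum_{j\in W}p_j\omega_j|x_{j-1}|\sqrt{\|B_j\|e_j}\\&\le\big(4\Phi\eta+(1+\eta)\theta\big)\mathcal E\le(\theta+\varepsilon)\mathcal E.\end{aligned}$$

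Thus (12) yields

$$\delta\,\mathcal E\le V_i-V_{i+K}\le(2+\theta+2\varepsilon)\mathcal E.\tag{15}$$

Condition (13) forces $\varepsilon<1$, and $V_j$ lies between $(1-\varepsilon/2)|x_j|^2$ and $(1+\varepsilon/2)|x_j|^2$. By (9), $\mathcal E\ge\gamma|x_i|^2/(1+\eta)^2$. Iterating the left inequality of (15) gives (14). The steps inside a window are covered by $|x_j|\le(1+a)|x_{j-1}|$. □

**Remark 1.** As $\eta$ and $\varepsilon$ tend to zero, the guaranteed decay exponent per cycle is $(2-\theta-o(1))\gamma$. For a common missing probability, $\gamma$ is proportional to $1-\pi$, which is the slowdown found in [6]. Correlation costs at most a further factor $1-\theta/2$.

### 3.4. Steady-State Behavior

Let $\zeta_k=\lim_{t\to\infty}\mathbb E\|w^o-\psi_{k-1}^{(t)}\|_{R_k}^2$ denote the EMSE of node $k$.

**Proposition 2 (Steady-State EMSE).** *Under the hypotheses of Proposition 1, the limits $\zeta_k$ exist. With $N=\sum_kp_k\mu_k^2\sigma_{v,k}^2\operatorname{tr}R_k$, they satisfy*

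$$\frac{1-\varepsilon}{2+\theta+2\varepsilon}\,N\le\sum_kp_k\mu_k\zeta_k\le\frac{1+\varepsilon}{2-a-\theta-2\varepsilon}\,N.\tag{16}$$

**Proof.** By (4), stability and shift invariance, the limits exist and

$$\sum_kp_k\mu_k\zeta_k=\sum_{i=1}^K\sigma_{v,i}^2\sum_{j>i}p_j\big|y_{j-1}^{(i)}\big|_{B_j}^2.$$

The inner sum is the total of $\mathcal E$ over consecutive windows of $y^{(i)}$. Telescoping (15) places it between $V_i/(2+\theta+2\varepsilon)$ and $V_i/\delta$. Moreover, $V_i$ is within a factor $1\pm\varepsilon$ of $|y_i^{(i)}|^2=p_i\mu_i^2\operatorname{tr}R_i$. □

**Remark 2.** For a common missing probability, $p_k$ cancels from (16). Hence $\sum_k\mu_k\zeta_k$ agrees with its ILMS value to first order whenever $a$, $\theta$ and $\varepsilon$ tend to zero. This is a rigorous form, for the weighted EMSE, of the steady-state conclusion of [6]. We make no such claim for the MSD.

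### 3.5. A Necessary and Sufficient Condition

The number $\theta$ allows for the worst alignment of the matrices $D_k$ with the data. For a given network, stability is decided by the $L\times L$ matrix $A$ in (5).

We use the inertia theorem [16]: a real square matrix $F$ has no eigenvalue on the imaginary axis if and only if $\Sigma F+F^{\mathsf T}\Sigma\succ0$ for some symmetric $\Sigma$. Every such $\Sigma$ is nonsingular, and it is positive definite exactly when all eigenvalues of $F$ have positive real part.

**Proposition 3 (Exact Criterion).** *Fix $L$, $\Phi_0$ and $c>0$. There is $\eta_0>0$ with the following property. Let a network satisfy Assumptions 1 and 2 with $\Phi\le\Phi_0$, $\eta\le\eta_0$ and $\gamma\ge c\eta^3$. Suppose that every eigenvalue $\lambda$ of $A$ has $|\operatorname{Re}\lambda|\ge c\eta^3$. Then CD-ILMS is mean-square stable if, and only if, all eigenvalues of $A$ have positive real part. Otherwise, the MSD grows exponentially for some initial value.*

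**Proof.** It suffices to show that every sequence of such networks with $\eta\to0$ has a subsequence along which the conclusion eventually holds. Since $\eta\chi\le c^{-1/2}$, we have $\varepsilon=O(\eta)$.

*Step 1: the limiting matrix.* We work in an orthonormal eigenbasis of $\bar B$, with increasing eigenvalues. Along a subsequence, $\eta^3\bar B^{-1}$ converges to $G^{-1}\oplus0$, where $G\succ0$ is diagonal. Either block may be empty. From (5) and the Cauchy–Schwarz inequality,

$$\|(\bar B-A)\bar B^{-1/2}\|\le\Phi\eta\sqrt{Ka}\le\Phi\eta^{3/2}.$$

Hence $\bar B^{-1/2}(\bar B-A)\bar B^{-1/2}$ is bounded, and its second block row tends to zero. Along a further subsequence, there are matrices $F$ and $X$ such that

$$\bar B^{-1/2}A\bar B^{-1/2}\to\begin{pmatrix}G^{-1/2}FG^{-1/2}&X\\0&I\end{pmatrix}.$$

The polynomials $\det\big(\bar B^{-1/2}(A-\lambda\eta^3I)\bar B^{-1/2}\big)$ in $\lambda$ then converge to $\det(F-\lambda I)/\det G$. By Hurwitz's theorem, each eigenvalue of $F$ is a limit of eigenvalues of $A/\eta^3$, so it lies off the imaginary axis. Choose a symmetric $\Sigma_F$ with $Q=\Sigma_FF+F^{\mathsf T}\Sigma_F\succ0$.

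*Step 2: the weighting matrix.* Let $\Sigma=\beta\Sigma_F\oplus I$. Then

$$\bar B^{-1/2}(\Sigma A+A^{\mathsf T}\Sigma)\bar B^{-1/2}\to\begin{pmatrix}\beta G^{-1/2}QG^{-1/2}&\beta X'\\\beta X'^{\mathsf T}&2I\end{pmatrix},$$

where $X'=G^{-1/2}\Sigma_FG^{1/2}X$. This limit is positive definite for small $\beta>0$. We can therefore fix $\beta$ and $c_1>0$ so that, eventually,

$$\|\Sigma\|\le1,\qquad\|\bar B^{1/2}\Sigma\bar B^{-1/2}\|\le1,\qquad\Sigma A+A^{\mathsf T}\Sigma\succeq c_1\bar B.\tag{17}$$

*Step 3: the decrease over a window.* We replace $x_{j-1}$ by $x_i$ in the drift term of (12). With $h_j=x_{j-1}-x_i$, the quadratic form of $\Sigma(I-D_j)B_j$ changes by

$$h_j^{\mathsf T}\Sigma(I-D_j)B_jx_{j-1}+x_i^{\mathsf T}\Sigma B_jh_j-x_i^{\mathsf T}\Sigma D_jB_jh_j.$$

Multiply by $p_j$, take expectations and sum over $W$. By (8), (9) and (17), the three terms are bounded in absolute value by

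$$(1+\Phi\eta)\eta\mathcal E,\qquad(1+\eta)\eta\mathcal E,\qquad(1+\eta)\Phi\eta^2\chi\mathcal E,$$

respectively. All three are $O(\eta)\mathcal E$. By (11), the terms $\bar S_j$ contribute at most $\eta\mathcal E$. Using (17) and the lower bound in (9), we eventually obtain

$$V_{i+K}-V_i\le-c_1|x_i|_{\bar B}^2+O(\eta)\mathcal E\le-\tfrac12c_1\gamma|x_i|^2.\tag{18}$$

*Step 4: the two cases.* If all eigenvalues of $A$ have positive real part, then $\Sigma\succ0$ by (17) and the inertia theorem. The eigenvalues of $\Sigma$ are fixed and $\varepsilon\to0$, so $V_i$ is comparable to $|x_i|^2$. Then (18) gives stability.

Otherwise, $\Sigma$ has a negative eigenvalue, and we choose $x_0$ with $V_0=x_0^{\mathsf T}\Sigma x_0<0$. Since $-V_i\le2|x_i|^2$, inequality (18) gives $-V_{i+K}\ge(1+c_1\gamma/4)(-V_i)$. The free trajectory from $x_0$ therefore grows exponentially in mean square, and by (4) so does the MSD. □

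## 4. Further Insight into the Stability Conditions

### 4.1. Independent Masks

In the setting of [6], we have $\Phi=\theta=\varepsilon=0$. Condition (13) becomes

$$\mu_k<2/\nu_k\quad\text{for all }k,\tag{19}$$

whatever the missing probabilities and the condition number. This is the familiar type of bound for full-update LMS [17], and it cannot be enlarged in general. For standard Gaussian regressors, $\nu_k=L+2$ and free trajectories satisfy

$$|x_j|^2=\big[1-p_j\mu_j\big(2-\mu_j(L+2)\big)\big]\,|x_{j-1}|^2.$$

A common step-size $\mu\ge2/(L+2)$ is therefore not mean-square stable. Thus (1) ceases to be sufficient once the quadratic terms are retained.

### 4.2. Markov Masks

For Markov masks, only pairs with the same node and the same entry contribute to (5). Therefore

$$D_k=\mu_k\pi_k\tau_k\operatorname{diag}R_k,\qquad\tau_k=\frac{\rho_k}{1-\rho_k}.\tag{20}$$

Correlation thus acts as a small diagonal preconditioner that varies from node to node.

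Suppose that $\mu$, $\pi$ and $\rho$ are common to all nodes, and put

$$\nu=\max_k\nu_k,\quad\Lambda=\max_k\|R_k\|,\quad\kappa=\frac{\Lambda}{\lambda_{\min}(K^{-1}\sum_kR_k)},\quad\omega=\max_{k,l,l'}|R_k(l,l)-R_k(l',l')|.$$

**Corollary 1.** *Let Assumption 1 hold with Markov masks, common parameters and $\pi\tau\omega\ne0$. There is a constant $C$, depending only on $K,\pi,\rho,\nu,\Lambda$ and $\omega$, such that CD-ILMS is mean-square stable whenever*

$$0<\mu\le\frac{2}{\pi|\tau|\omega\sqrt\kappa+C}.\tag{21}$$

**Proof.** By (6) and (20), $\theta\le\mu\pi|\tau|\omega\sqrt\kappa$. Also $\eta=K\mu\nu/(1-\pi)$ and $\chi=\sqrt{\nu\kappa/\Lambda}/(1-\pi)$. If $\mu\le1$ and $\mu\pi|\tau|\omega\sqrt\kappa\le2$, then $\eta$ and $\eta\chi$ are bounded in terms of the listed parameters. Hence $a+2\varepsilon\le C_1\mu$, with $C_1$ depending only on those parameters. For $C=C_1+2$, condition (21) implies (13). □

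**Remark 3.** In this setting, the hypothesis $\gamma\ge c\eta^3$ of Proposition 3 says that $\mu\sqrt\kappa$ is bounded by an arbitrary fixed constant. That proposition therefore reaches step-sizes on both sides of (21).

### 4.3. Identical Covariances

The next result shows that, for Gaussian data, the dependence on $\kappa$ requires nodes with different covariances.

**Proposition 4.** *Let Assumption 1 hold with Markov masks and zero-mean Gaussian regressors having a common covariance $R$. If $\mu_k(L+2)\|R\|<2$ for all $k$, then CD-ILMS is mean-square stable.*

**Proof.** Along a free trajectory, let $Z_j$ be the second-moment matrix of $R^{1/2}x_j$ given all the masks. Put $Y_j=R^{1/2}\Pi_jR^{1/2}$, so that $0\preceq Y_j\preceq R$. The linear map $Z_{j-1}\mapsto Z_j$ preserves the semidefinite order and sends $I$ to

$$I-2\mu_jY_j+\mu_j^2(L+2)Y_j^2.$$

This matrix is at most $I$. When $\Pi_j=I$, it is at most $\alpha I$ for a fixed $\alpha\in(0,1)$. Hence $\operatorname{tr}Z_j\le L\alpha^n\operatorname{tr}Z_i$, where $n$ counts the identity masks among steps $i+1,\dots,j$. Given the past, any $2K$ consecutive steps contain an identity mask with probability at least $(p_1(1-\rho_1^2))^L$. Thus $\mathbb E_i\alpha^n$ decays exponentially in $j-i$. □

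## 5. A Worked Example

We now show that (21) is asymptotically attained. Let $L=4$, and consider the orthonormal basis

$$q=\tfrac12(1,1,1,1)^{\mathsf T},\quad f=\tfrac12(1,1,-1,-1)^{\mathsf T},\quad g_+=\tfrac1{\sqrt2}(1,-1,0,0)^{\mathsf T},\quad g_-=\tfrac1{\sqrt2}(0,0,1,-1)^{\mathsf T}.$$

For a small $s\ne0$, put $\bar s=\sqrt{1-s^2}$ and

$$R_\pm=g_\pm g_\pm^{\mathsf T}+(\bar sf\pm sq)(\bar sf\pm sq)^{\mathsf T}+s^4I.\tag{22}$$

Half of the nodes have zero-mean Gaussian regressors with covariance $R_+$, and the other half have covariance $R_-$. Their order on the cycle is arbitrary. Let $\mu^*$ be the supremum of those $\mu_0$ for which every common step-size in $(0,\mu_0)$ is mean-square stable.

**Proposition 5 (Sharpness).** *Fix an even $K$ and Markov masks with common parameters $\pi\in(0,1)$ and $\rho\ne0$. Let $s\to0$ with the sign of $\rho$. Then $\kappa\to\infty$ and*

$$\mu^*=\frac{2+o(1)}{\pi|\tau|\omega\sqrt\kappa}.$$

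*For each fixed $\theta_0>2$ and all sufficiently small $|s|$, the step-size $\mu=\theta_0/(\pi|\tau|\omega\sqrt\kappa)$ makes the MSD grow exponentially for some initial value.*

**Proof.** We have $\Lambda=1+s^4$, $\nu=4+6s^4$ and

$$\bar R:=\tfrac12(R_++R_-)=\tfrac12(g_+g_+^{\mathsf T}+g_-g_-^{\mathsf T})+\bar s^2ff^{\mathsf T}+s^2qq^{\mathsf T}+s^4I.$$

Thus $\kappa\sim s^{-2}$. Let $J$ be the diagonal matrix with entries $1,1,-1,-1$. Then

$$\operatorname{diag}R_\pm=(\tfrac12+s^4)I\pm\tfrac\omega2J,\qquad\omega=\tfrac12+s\bar s.$$

Since $Jq=f$, $Jf=q$ and $Jg_\pm=\pm g_\pm$,

$$J(R_+-R_-)=g_+g_+^{\mathsf T}+g_-g_-^{\mathsf T}+2s\bar s\,(qq^{\mathsf T}+ff^{\mathsf T}).$$

With $p=1-\pi$, Equations (5) and (20) give

$$A=Kp\mu\Big[\big(1-\mu\pi\tau(\tfrac12+s^4)\big)\bar R-\tfrac14\mu\pi\tau\omega\,J(R_+-R_-)\Big],$$

which is diagonal in our basis.

Fix $\theta_0>0$ and let $\mu=\theta_0/(\pi|\tau|\omega\sqrt\kappa)$, so that $\mu\pi\tau\omega\sim\theta_0s$. The eigenvalues of $A$ along $g_+$, $g_-$ and $f$ are positive and of order $|s|$. The eigenvalue along $q$ is

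$$Kp\mu s^2\big(1-\theta_0/2+o(1)\big).$$

Moreover, $\eta$ is of order $|s|$ and $\gamma$ is of order $|s|^3$. If $\theta_0>2$, Proposition 3 therefore applies for small $|s|$ and gives exponential growth.

If $\theta_0<2$, then $\theta\le\theta_0$ and $a+2\varepsilon=O(|s|)$, uniformly over all step-sizes up to $\mu$. Proposition 1 then gives stability for all of them. □

For instance, $\pi=\rho=1/2$ gives $\mu^*\sim8/\sqrt\kappa$. With independent masks and the same missing probability, (19) shows that the same network is stable for every $\mu<1/(2+3s^4)$. Note also that $\|(R_+-\bar R)q\|^2/\|\bar Rq\|^2\sim\kappa$, which is why a bound based on gradient dissimilarity, as in [9], permits only step-sizes of order $1/\kappa$ here.

## 6. Conclusions

We have analyzed CD-ILMS for stationary, mixing masks without neglecting any power of the step-size. With independent masks, the condition $\mu_k\nu_k<2$ suffices for mean-square stability. With Markov masks, any nonzero correlation lowers the worst-case limit to order $1/\sqrt\kappa$, and the leading constant in (21) is optimal for every even number of nodes. At that scale, and away from the boundary, the matrix $A$ decides whether a given network is stable.

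The analysis keeps the independence of the regressors. The constant $\eta_0$ in Proposition 3 is not explicit, and we have not optimized the dependence of $\varepsilon$ on $K$. When every $R_k$ has a constant diagonal, Markov masks give $\theta=0$, and Proposition 1 permits step-sizes of order $\kappa^{-1/4}$. We do not know whether that order is sharp.
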